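\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\pf}[1]{\vspace{0.08in}\noindent{\bf Proof#1:}\ }
\newcommand{\epf}{\hfill\rule{.08in}{.08in}\vspace{0.08in}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\diag}{\operatorname{diag}}

\title{Finite-Time Extinction in the Generalized\\ Discrete-Time Altafini Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized discrete-time Altafini model is considered, in which each of $n$ agents averages, with equal weights, the states of its neighbors multiplied by $m$th roots of unity. The question studied is whether some finite sequence of gain graphs sends every initial state exactly to zero. Each agent may have up to $d$ neighbors, itself included, where $2\le d\le n$. It is shown that such a sequence exists if and only if $m$ is not a power of a prime larger than $d$. Thus $m=101$ requires $101$ agents, whereas two agents suffice for $m=101\cdot103$. It is also shown that a single congruence decides which matrices of rank at most $n-2$ over the $m$th cyclotomic field are, up to a nonzero scalar, transition matrices of the model. At rank $n-1$, with $d=2$, the ideal class group can give a further obstruction. When $n\ge5$, $m$ is not a prime power, and all prime factors of $m$ exceed $d$, the least time needed to reach zero is $\Theta(\log q/\log d)$, where $q$ is the second smallest prime factor of $m$.
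\end{abstract}

\section{Introduction}

Many models of opinion formation describe individuals who repeatedly average what they hear from others. In the DeGroot model \cite{degroot}, sufficient communication leads to agreement. The Altafini model \cite{altafini} attaches a sign to each relationship, so that an individual may reverse an opinion before using it. Under suitable connectivity, structural balance then leads to at most two opposite camps, while persistent unbalance makes all opinions fade to zero \cite{meng,liu}.

Wang, Liu, Morse, Anderson, and Fullmer \cite{wang} replaced the signs in the discrete-time model by gains from the cyclic group of $m$th roots of unity, and gave all neighbors of an agent the same weight. Their model allows up to $m$ clusters. They proved that the states tend to zero whenever the sequence of gain graphs is repeatedly jointly strongly connected and structurally unbalanced. These results are asymptotic, and they read the same for every $m$.

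For averaging without gains, there is also a literature on convergence in finite time. It was shown in \cite{shi} that symmetric gossiping with weights $1/2$ can reach consensus from all initial states in finitely many steps if and only if the number of agents is a power of two. Random schedules were studied in \cite{krapivsky}. The restriction on the number of agents disappears when unequal weights may be designed \cite{hendrickx,takezawa}. In these models a consensus state never moves, so the transition matrix cannot vanish. With gains it might. Whether a finite family of matrices has a zero product is the mortality problem, which is undecidable in general \cite{paterson}.

In this paper, the mortality problem is solved for the model of \cite{wang}, with any bound $d$ on the number of neighbors. The answer depends on the prime factorization of $m$. The closest earlier result is the theorem of Lam and Leung \cite{lam} on vanishing sums of roots of unity. It implies that a nonempty vanishing sum has at least $p$ terms, where $p$ is the smallest prime factor of $m$, and so it suggests that some agent must listen to $p$ neighbors at once. This turns out to be correct when $m$ is a power of $p$. For every other $m$, two agents are enough, however large $p$ is.

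Three further questions are answered. First, we determine all transition matrices of rank at most $n-2$, up to a scalar, and show that this rank bound cannot be raised in general. Second, for $n\ge5$ we find the least time needed to reach zero, within an absolute constant factor. Third, we determine when symmetric gossiping with gains can reach zero, which is the counterpart of the power-of-two theorem of \cite{shi}.

The main observation is that cyclotomic identities allow certain averaging steps to be undone, up to a scalar, by further averaging. The obstruction for prime powers comes from a reduction to consensus over a finite field, a subject studied in \cite{pasqualetti}. Our use of commutators of elementary matrices is in the spirit of \cite{benor}, and the factorization of singular matrices is in the spirit of \cite{erdos}.

\section{Problem Formulation}

Fix integers $m\ge2$ and $2\le d\le n$. Let $\zeta$ be a primitive $m$th root of unity, and let $\cG=\{1,\zeta,\ldots,\zeta^{m-1}\}$ be the gain set. At time $t$, agent $i\in\{1,\ldots,n\}$ has a set of neighbors $\mathcal N_i(t)$ which contains $i$. The gain graph $\mathbb N(t)$ has an arc from $j$ to $i$, with a gain $g_{ij}(t)\in\cG$, for each $j\in\mathcal N_i(t)$. All self-arcs have gain $1$. As in \cite{wang}, the complex states evolve according to
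\begin{equation}\label{eq:model}
x_i(t+1)=\frac{1}{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}g_{ij}(t)x_j(t),
\end{equation}
or $x(t+1)=G(t)x(t)$, where $G(t)$ is the \emph{gain matrix} of $\mathbb N(t)$. Throughout the paper, the graphs may be chosen freely subject to
\[
|\mathcal N_i(t)|\le d\quad\text{for all } i \text{ and } t .
\]
The unrestricted model of \cite{wang} is the case $d=n$.

A \emph{transition matrix} of length $T\ge0$ is a product $\Phi=G(T-1)\cdots G(0)$, the empty product being $I$. A finite sequence of gain graphs is \emph{extinguishing} if its transition matrix is zero. We write $\tau$ for the least length of an extinguishing sequence. Any finite sequence can be continued to an infinite one which is repeatedly jointly strongly connected and structurally unbalanced, so imposing these hypotheses of \cite{wang} would change nothing below.

The problem is to decide when an extinguishing sequence exists, to estimate $\tau$, and more generally to describe the linear maps which system \eqref{eq:model} can carry out exactly.

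\section{Main Results}

Some notation is needed to state the results. Let
\[
K=\mathbb Q(\zeta),\qquad \cO=\mathbb Z[\zeta],\qquad \lambda=1-\zeta .
\]
Let $\one$ be the all-ones vector and $\varphi$ be Euler's function. Following \cite{wang}, a \emph{clustering vector} is a vector in $\cG^n$ whose first entry is $1$. We call the pair $(m,d)$ \emph{obstructed} if $m$ is a power of a prime $p>d$, and \emph{unobstructed} otherwise.

\begin{theorem}\label{thm:zero}
An extinguishing sequence exists if and only if $(m,d)$ is unobstructed. If $(m,d)$ is obstructed and $x(0)$ is a clustering vector, then for every graph sequence
\[
|x_i(t)|\ge (d!)^{-\varphi(m)t}\quad\text{for all } i \text{ and } t .
\]
\end{theorem}

In the unrestricted model, the least number of agents which permits extinction is therefore $p$ if $m$ is a power of the prime $p$, and two otherwise.

Every transition matrix has entries in $K$. A matrix $A\in K^{n\times n}$ is \emph{attainable} if $cA$ is a transition matrix for some nonzero $c\in K$. A matrix is \emph{stochastic modulo $\lambda$} if its entries lie in $\cO$ and each of its row sums lies in $1+\lambda\cO$.

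\begin{theorem}\label{thm:attain}
Let $n\ge3$, and let $A\in K^{n\times n}$ have rank at most $n-2$. If $(m,d)$ is unobstructed, then $A$ is attainable. If $(m,d)$ is obstructed, then $A$ is attainable if and only if some scalar multiple of $A$ is stochastic modulo $\lambda$.
\end{theorem}

The rank-one case has the following consequences.

\begin{corollary}\label{cor}
Let $n\ge3$.

(a) If $(m,d)$ is obstructed, then a state $x\in\mathbb C^n$ can be driven to zero in finite time if and only if $c^\top x=0$ for some $c\in\cO^n$ with $c^\top\one\notin\lambda\cO$.

(b) For a clustering vector $b$, the matrix $bb^*$ fails to be attainable exactly when $m$ is a power of a prime $p>d$ which divides $n$.
\end{corollary}

For example, let $m=5$ and $n=3$. The state $(1,6,12)$ can be driven to zero, as $c=(12,0,-1)$ shows. The state $(1,6,11)$ cannot, since it is congruent to $\one$ modulo $5$. Part (b), with $b=\one$ and $d=2$, may be compared with \cite{shi}. If $m$ is not a power of an odd prime, then any number of agents can obtain their exact average, times a known nonzero constant, using only the weights $1/2$.

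The rank bound in Theorem~\ref{thm:attain} cannot be raised in general.

\begin{theorem}\label{thm:class}
Let $n\ge3$ and $d=2$, and suppose that $m$ is not a power of an odd prime. Then every singular matrix in $K^{n\times n}$ is attainable if and only if $\cO[1/(2m)]$ is a principal ideal domain. This condition holds for $m=2$ and fails for $m=58$.
\end{theorem}

The next result concerns the time needed for extinction.

\begin{theorem}\label{thm:time}
Let $m$ have $r$ distinct prime factors, and let $p$ be the smallest.

(a) If $p\le d$, then $\tau\le3$.

(b) Suppose that $p>d$, $r\ge2$, and $n\ge5$. Let $q$ be the second smallest prime factor of $m$, and let $\beta=\min\{d,\lfloor (n-1)/2\rfloor\}$. Then
\[
\log_d q\le\tau\le\lceil\log_\beta (pq)\rceil+4\le 11\log_d q .
\]

(c) Suppose that $d=2$, $r\ge2$, and $n\ge3r-1$. Let $\kappa$ be the least integer such that $2^\kappa$ is a sum of prime factors of $m$, with repetitions allowed. Then
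\[
\kappa\le\tau\le\kappa+\lceil\log_2(6r)\rceil .
\]
\end{theorem}

Finally, a \emph{gossip graph} is a gain graph whose only arcs, apart from self-arcs, join one pair of agents $i,j$ in both directions, with $g_{ji}=g_{ij}^{-1}$. Each gossip graph is by itself structurally $m$-balanced in the sense of \cite{wang}.

\begin{theorem}\label{thm:gossip}
An extinguishing sequence of gossip graphs exists if and only if either $m$ is even, or $m$ is not a prime power and $n\ge4$.
\end{theorem}

The proofs occupy the next section.

\section{Analysis}

We first establish the obstruction. We then build elementary row operations out of gain matrices, and afterwards construct short extinguishing sequences. The theorems are proved at the end of the section.

The following facts are standard \cite{washington}. The product of $1-g$ over the primitive $m$th roots of unity $g$ equals $p$ if $m$ is a power of the prime $p$, and equals $1$ otherwise. In the first case $\cO/\lambda\cO$ is the field with $p$ elements. In the second case $\lambda$ is a unit of $\cO$. If $\xi$ is a primitive $p$th root of unity, then $(1-\xi)^{p-1}$ divides $p$ in $\mathbb Z[\xi]$.

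\begin{lemma}\label{lem:obs}
Suppose that $(m,d)$ is obstructed, and let $\Phi$ be a transition matrix of length $T$. Then $(d!)^T\Phi$ has entries in $\cO$, and an integer multiple of it is stochastic modulo $\lambda$.
\end{lemma}

\pf{} Every gain is congruent to $1$ modulo $\lambda$. Hence $d!\,G(t)$ has entries in $\cO$ and row sums congruent to $d!$. The row sums of $(d!)^T\Phi$ are therefore congruent to $(d!)^T$, which is invertible modulo $p$ because $p>d$. \epf

Let $e_i$ be the $i$th unit vector, and let $D_i(a)$ be the identity matrix with its $i$th diagonal entry replaced by $a$. For $v\in K^n$ with $v_i=0$, put $E_i(v)=I+e_iv^\top$. For $j\ne i$, put $E_{ij}(a)=E_i(ae_j)$. Define
\begin{align*}
\cS&=\{A\in K^{n\times n}: A\text{ is attainable}\},\\
\Gamma&=\{A\in\cS: A\text{ is invertible and }A^{-1}\in\cS\},\\
V_i&=\{v\in K^n: v_i=0,\ E_i(v)\in\cS\}.
\end{align*}
The set $\cS$ is closed under products, $\Gamma$ is a group, and both contain the nonzero scalar matrices. Conjugation by a permutation matrix is called \emph{relabeling}. Conjugation by $D_j(g)$, with $g\in\cG$, is called \emph{switching at $j$}. Both operations preserve the family of gain matrices, and hence preserve $\cS$ and $\Gamma$. The next lemma uses no other property of that family.

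\begin{lemma}\label{lem:closure}
(a) If a product of matrices in $\cS$ lies in $\Gamma$, then every factor lies in $\Gamma$.

(b) Every nonsingular diagonal matrix in $\cS$ lies in $\Gamma$.

(c) $V_i$ is an $\cO$-module, and $E_i(v)\in\Gamma$ for $v\in V_i$. If $D_i(a)\in\Gamma$, then $a^{-1}V_i\subseteq V_i$.

(d) If $Q\in\Gamma$ differs from $I$ only in its first row, then $(1-g)Q_{1j}e_j\in V_1$ for all $j\ne1$ and $g\in\cG$.
\end{lemma}

\pf{} (a) If $X,A,Y\in\cS$ and $XAY\in\Gamma$, then $A^{-1}=Y(XAY)^{-1}X\in\cS$.

(b) The product of the $n!$ relabelings of the matrix is a nonzero scalar matrix, so (a) applies.

(c) Since $E_i(v)E_i(w)=E_i(v+w)$, the set $V_i$ is closed under addition. Switching at $i$ shows that it is closed under multiplication by $\cG$. It is then closed under negation, because $-v=\sum_{g\in\cG\setminus\{1\}}gv$. This proves the first sentence. The second follows from $D_i(a)^{-1}E_i(v)D_i(a)=E_i(v/a)$.

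(d) Switching at $j$ shows that $\Gamma$ contains
\[
Q+(g-1)Q_{1j}e_1e_j^\top=E_{1j}\big((g-1)Q_{1j}\big)\,Q .
\]
Multiply on the right by $Q^{-1}$ and use (c). \epf

Let $M(g,h)$ be the gain matrix which acts on agents $1$ and $2$ by
\[
\frac12\begin{bmatrix}1&g\\ h&1\end{bmatrix}
\]
and leaves all other states unchanged.

\begin{proposition}\label{prop:two}
Let $n=2$, and let $m$ be odd and not a prime power. Then some product of matrices $M(g,h)$, with $g,h\in\cG$, is zero.
\end{proposition}

\pf{} In this proof, define $\cS$, $\Gamma$, and $V_1$ using only the matrices $M(g,h)$. This family is preserved by relabeling and switching, so Lemma~\ref{lem:closure} applies.

The matrices $2M(u,u)$ have the common eigenvectors $e_1\pm e_2$, with eigenvalues $1\pm u$. Let $u$ range over the primitive $m$th roots of unity. Then $\prod(1-u)=1$. Squaring permutes these roots, so also $\prod(1+u)=\prod(1-u^2)/\prod(1-u)=1$. Therefore
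\[
\prod_u M(u,u)=2^{-\varphi(m)}I ,
\]
and each $M(u,u)$ lies in $\Gamma$. By switching, $M(u^2,1)\in\Gamma$. In particular $M(\zeta,1)$ and $M(\zeta^2,1)$ lie in $\Gamma$, and so does
\[
M(\zeta^2,1)M(\zeta,1)^{-1}=\begin{bmatrix}1+\zeta&-\zeta\\0&1\end{bmatrix}.
\]
Lemma~\ref{lem:closure}(d) gives $-\lambda\zeta e_2\in V_1$. Since $\lambda\zeta$ is a unit, $\cO e_2\subseteq V_1$. Hence $\cS$ contains $M(1,1)E_{12}(-2)M(1,1)=0$. \epf

With three or more agents, steps can be undone for every $m$. For $j\ne i$, let
\[
L_{ij}(g)=D_i(1/2)E_{ij}(g).
\]
This is the gain matrix which replaces $x_i$ by $(x_i+gx_j)/2$ and changes nothing else. Its powers are
\begin{equation}\label{eq:power}
L_{ij}(g)^k=D_i(2^{-k})\,E_{ij}\big((2^k-1)g\big).
\end{equation}

\begin{lemma}\label{lem:diag}
Let $n\ge3$. If $m$ is even, then $D_i(4)\in\Gamma$ for all $i$. If $p$ is an odd prime factor of $m$, then $D_i(2^{p-1})\in\Gamma$ for all $i$.
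\end{lemma}

\pf{} By relabeling, it suffices to treat $i=1$. If $m$ is even, then $M(1,-1)M(-1,1)=D_1(1/2)D_2(1/2)$. By Lemma~\ref{lem:closure}(b), all the matrices $S_{jl}=D_j(2)D_l(2)$ with $j\ne l$ lie in $\Gamma$. So does $S_{12}S_{13}S_{23}^{-1}=D_1(4)$.

Now let $p$ be an odd prime factor of $m$. For a primitive $p$th root of unity $a$, put
\[
P_a=\begin{bmatrix}0&a&0\\0&0&1\\1&0&0\end{bmatrix},\qquad P_a^3=aI .
\]
For each $g\in\cG$, there is a gain matrix which acts on agents $1,2,3$ by $(I+gP_a)/2$ and fixes the other states. It uses at most two neighbors per agent. Denote the one with $g=1$ by $C(a)$.

We claim that $C(a)\in\Gamma$. Recall that $\prod_{g^p=1}(1+gz)=1+z^p$. If $p=3$, then
\[
\prod_{g^3=1}(I+gP_a)=(1+a)I\ne0 .
\]
If $p>3$, write $a=u^3$ with $u$ a primitive $p$th root of unity, and put $P=u^{-1}P_a$. Then $P^3=I$, the matrix $I+P$ is invertible, and $P^p=P^{\pm1}$. Thus
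\[
\prod_{g^p=1,\ g\ne1}(I+gP)=(I+P^p)(I+P)^{-1}\in\{I,P^{-1}\}.
\]
The cube of this product is $I$, and the factor with $g=u$ is $I+P_a$. In both cases $C(a)$ is a factor of a nonsingular diagonal transition matrix. The claim follows from Lemma~\ref{lem:closure}(a),(b).

Fix a primitive $p$th root of unity $\xi$, and let $Q=C(\xi^2)C(\xi)^{-1}\in\Gamma$. On the first three coordinates,
\[
Q=I+(\xi^2-\xi)\,e_1e_2^\top\,\frac{I-P_\xi+P_\xi^2}{1+\xi}.
\]
So $Q$ differs from $I$ only in its first row, and $Q_{12}=(\xi^2-\xi)/(1+\xi)$. By Lemma~\ref{lem:closure}(c),(d), $V_1$ contains $(1-\xi)^2e_2$. Since $(1-\xi)^2$ divides $p$, and $p$ divides $2^{p-1}-1$, we obtain $E_{12}(2^{p-1}-1)\in\Gamma$. Now \eqref{eq:power} gives $D_1(2^{1-p})\in\cS$, and Lemma~\ref{lem:closure}(b) completes the proof. \epf

To treat both cases of Theorem~\ref{thm:attain} together, put
\[
(R,\delta)=\begin{cases}(\cO[1/2],\ \lambda)&\text{if $(m,d)$ is obstructed,}\\ (\cO[1/(2m)],\ 1)&\text{otherwise.}\end{cases}
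\]
In the obstructed case $m$ is odd, so $R/\delta R$ is a field. In the other case, congruences modulo $\delta$ are vacuous.

\begin{proposition}\label{prop:shear}
Let $n\ge3$. Then every $L_{ij}(g)$ lies in $\Gamma$, and $V_i$ contains every $v\in R^n$ with $v_i=0$ and $v^\top\one\in\delta R$.
\end{proposition}

\pf{} By Lemma~\ref{lem:diag}, $D_i(2^k)\in\Gamma$ for some $k\ge1$. Hence $V_i$ is an $\cO[1/2]$-module. By \eqref{eq:power}, $E_{ij}((2^k-1)g)$ lies in $\cS$, and so in $\Gamma$. Thus $L_{ij}(g)^k\in\Gamma$, and so $L_{ij}(g)\in\Gamma$. For $j,l\ne i$ and $g,h\in\cG$,
\[
L_{il}(h)^{-1}L_{ij}(g)=E_i(ge_j-he_l).
\]
Therefore $V_i$ contains $e_j-e_l$ and $\lambda e_j$. This settles the obstructed case.

Suppose that $(m,d)$ is unobstructed. For an odd prime factor $p$ of $m$, consider the attainable matrix
\[
D_1(2^{p-1})D_2(2^{p-1})\prod_{g^p=1,\ g\ne1}M(g,g).
\]
It fixes $e_1+e_2,e_3,\ldots,e_n$ and multiplies $e_1-e_2$ by $p$. The matrix $L_{21}(1)\in\Gamma$ fixes the same $n-1$ vectors and sends $e_1-e_2$ to $e_1$. Conjugating by it, we find that
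\[
W_p=E_{12}(1-p)D_1(p)\in\cS .
\]

We show next that $e_j\in V_i$ for all $j\ne i$. If $m$ is not a power of an odd prime, this holds because $\lambda$ is a unit of $\cO[1/2]$. Otherwise $m$ is a power of a prime $p$ with $3\le p\le d$. Let $H$ be the gain matrix which replaces $x_1$ by $(x_1+\cdots+x_p)/p$ and changes nothing else. Then $HW_p=E_1(v)$ for a vector $v$ with $v_1=0$ and $v_3=1/p$. By Lemma~\ref{lem:closure}(c),(d), $(\lambda/p)e_3\in V_1$. Since $p/\lambda\in\cO$, we get $e_3\in V_1$, and relabeling gives the assertion.

Finally, for each odd prime factor $p$ of $m$, the matrix $D_1(p)=E_{12}(p-1)W_p$ lies in $\cS$, and hence in $\Gamma$. By relabeling and Lemma~\ref{lem:closure}(c), each $V_i$ is an $R$-module. \epf

In the next lemma and the proof of the proposition after it, matrices are written in the coordinates
\begin{equation}\label{eq:coord}
y_1=x_1,\qquad y_j=x_j-x_1\quad(j\ge2).
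\end{equation}
This change of coordinates is invertible over $\mathbb Z$ and turns $\one$ into $e_1$. Call $E_{ij}(a)$ \emph{permitted} if either $j\ne1$ and $a\in R$, or $j=1$ and $a\in\delta R$. Permitted matrices fix $e_1$ modulo $\delta$.

\begin{lemma}\label{lem:coord}
Let $n\ge3$. In the coordinates \eqref{eq:coord}, all permitted matrices lie in $\Gamma$, and $D_n(0)\in\cS$.
\end{lemma}

\pf{} Let $i\ne1$. A permitted matrix $E_{ij}(a)$ adds $a(x_j-x_1)$ to $x_i$ if $j\ne1$, and adds $ax_1$ to $x_i$ if $j=1$. It lies in $\Gamma$ by Proposition~\ref{prop:shear}.

Put $Z=E_{12}(1/2)\prod_{j\ge3}E_{j2}(-1/2)$. In the new coordinates, the gain matrices $L_{21}(1)$, $L_{12}(1)$, and $M(1,1)$ become $D_2(1/2)$, $D_2(1/2)Z$, and $D_2(0)Z$. The first two lie in $\Gamma$, so $Z\in\Gamma$. It follows that $E_{12}(1/2)\in\Gamma$ and $D_2(0)\in\cS$. Exchanging agents $2$ and $n$ gives $D_n(0)\in\cS$.

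For distinct $i,j,l$, the commutator of $E_{ij}(a)$ and $E_{jl}(a')$ is $E_{il}(aa')$. Applied to $E_{12}(1/2)$ and $E_{2l}(2a)$, this gives $E_{1l}(a)\in\Gamma$ for $l\ge3$ and $a\in R$. Applied to $E_{13}(a)$ and $E_{32}(1)$, it gives $E_{12}(a)\in\Gamma$. \epf

A vector over $R$ is \emph{unimodular} if its entries generate the unit ideal. We need three classical facts about the Dedekind domain $R$.

(F1) If $(a_1,\ldots,a_s)$ is unimodular and $s\ge3$, then $(a_2+t_2a_1,\ldots,a_s+t_sa_1)$ is unimodular for some $t_j\in R$. This is the stable range theorem \cite{bass}.

(F2) For $s\ge2$, any unimodular vector in $R^s$ can be carried to $e_s$ by operations which add an $R$-multiple of one entry to another. For $s\ge3$ this follows from (F1). For $s=2$ it follows from Vaserstein's theorem that $\mathrm{SL}_2$ of a ring of $S$-integers in a number field is generated by elementary matrices whenever the ring has infinitely many units \cite{vaserstein,morgan}. The theorem applies because $2$ is a unit of $R$.

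(F3) Every subspace of $K^n$ of dimension $s\ge2$ contains a unimodular vector. If $R$ is a principal ideal domain, this also holds for $s=1$. Indeed, the intersection of the subspace with $R^n$ is a direct summand of $R^n$, and by Steinitz's theorem it is isomorphic to $R^{s-1}\oplus\mathfrak a$ for a nonzero ideal $\mathfrak a$.

\begin{proposition}\label{prop:attain}
Let $n\ge3$, and let $A\in R^{n\times n}$ satisfy $A\one\equiv\one\pmod\delta$. If the kernels of $A$ and $A^\top$ each contain a unimodular vector, then $A$ is attainable.
\end{proposition}

\pf{} Work in the coordinates \eqref{eq:coord}, so that $Ae_1\equiv e_1\pmod\delta$. The plan is to free the last coordinate and then use it as working space.

Let $u$ be unimodular with $Au=0$. Then $(\delta u_1,u_2,\ldots,u_n)$ is also unimodular. Otherwise we would have $\delta=\lambda$ and $u\equiv u_1e_1\pmod\lambda$, and then $0=Au\equiv u_1e_1$ would make every entry of $u$ divisible by $\lambda$. By (F1), permitted matrices $E_{j1}(\delta t_j)$ make $(u_2,\ldots,u_n)$ unimodular. Permitted matrices $E_{1j}(\cdot)$ then make $u_1$ zero, and (F2) applies to the remaining entries. Hence $Uu=e_n$ for a product $U$ of permitted matrices.

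Let $w$ be unimodular with $w^\top A=0$. Then $w_1\equiv w^\top Ae_1=0\pmod\delta$. Right multiplication of $w^\top$ by $E_{ij}(a)$ adds $aw_i$ to $w_j$. By (F1), matrices $E_{1j}(\cdot)$ make $(w_2,\ldots,w_n)$ unimodular. Since $w_1\in\delta R$, permitted matrices $E_{j1}(\cdot)$ then make $w_1$ zero. By (F2), $w^\top U'=e_n^\top$ for a product $U'$ of permitted matrices.

The last row and the last column of $U'^{-1}AU^{-1}$ vanish. Thus
\[
A=U'\diag(B,0)\,U,\qquad Be_1\equiv e_1\pmod\delta,
\]
where $B$ is an $(n-1)\times(n-1)$ matrix over $R$. It remains to show that $B$ lies in
\[
\cS'=\{X\in K^{(n-1)\times(n-1)}:\diag(X,0)\in\cS\}.
\]

The set $\cS'$ is closed under products and nonzero scalar multiples. By Lemma~\ref{lem:coord}, it contains the permitted matrices of size $n-1$. For $i<n$,
\[
D_n(0)E_{in}(1)E_{ni}(a-1)D_n(0)=D_i(a)D_n(0).
\]
Hence $\cS'$ contains $D_1(a)$ for $a\in1+\delta R$, and $D_i(a)$ for $i\ne1$ and $a\in R$.

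Let $\Sigma=(1+\delta R)\setminus\{0\}$, and let $\Lambda=\Sigma^{-1}R$. For $s\in\Sigma$, the matrix $D_i(1/s)=s^{-1}\prod_{j\ne i}D_j(s)$ lies in $\cS'$. Also $E_{ij}(a/s)=D_i(1/s)E_{ij}(a)D_i(s)$. Consequently, $\cS'$ contains all the elementary and diagonal matrices listed in the preceding paragraph with $\Lambda$ in place of $R$.

If $\delta=1$, then $\Lambda=K$, and Gaussian elimination expresses $B$ as a product of these matrices. If $\delta=\lambda$, then $\Lambda$ is the localization of $R$ at the maximal ideal $\lambda R$, which is a discrete valuation ring. The entry $B_{11}\in1+\lambda\Lambda$ is a unit, and $B_{i1}\in\lambda\Lambda$ for $i\ne1$. Write
\[
B=\prod_{i\ne1}E_{i1}\Big(\frac{B_{i1}}{B_{11}}\Big)\,\diag(B_{11},B')\,\prod_{j\ne1}E_{1j}\Big(\frac{B_{1j}}{B_{11}}\Big).
\]
The outer factors lie in $\cS'$. The matrix $B'$ has entries in the Euclidean ring $\Lambda$, so it is a product of elementary matrices and a diagonal matrix over $\Lambda$. The middle factor therefore lies in $\cS'$ as well. \epf

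The constructions above pay no attention to length. The next one does. It is a variant of the hypercube schedules in \cite{shi,takezawa}. Those schedules use one agent for each term of a sum, but here a few agents suffice, because most partial sums differ from one another only by a gain.

\begin{proposition}\label{prop:fast}
Let $2\le\beta\le d$, and suppose that $\beta^k=a_1p_1+\cdots+a_sp_s$, where the $a_l$ are positive integers and the $p_l$ are prime factors of $m$. Put $N=s\beta+s-1$. If $n\ge N$, then there is an extinguishing sequence of length at most $k+\lceil\log_d(2N)\rceil$.
\end{proposition}

\pf{} Any set of at most $d^h$ agents can reach agreement in $h$ steps. To see this, split it into at most $d$ nonempty subsets of size at most $d^{h-1}$. By induction each subset reaches agreement in $h-1$ steps. Every agent then averages its own state with one state from each of the other subsets, using gain $1$.

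Divide the agents into teams of between $N$ and $2N-1$ members, which act in parallel. After $\lceil\log_d(2N)\rceil$ steps, the members of a team share a state $z$. Reset the clock to $0$.

Let $\xi_l$ be a primitive $p_l$th root of unity. Form a list $w_0,\ldots,w_{\beta^k-1}$ by concatenating $s$ \emph{runs}, the $l$th being $1,\xi_l,\ldots,\xi_l^{a_lp_l-1}$. The list sums to zero. A \emph{cell of level $t$} is a set of positions of the form $\{c\beta^t,\ldots,(c+1)\beta^t-1\}$, with $c$ an integer. Let $\mu(J)$ be the mean of the list over a cell $J$. If two cells of the same level lie in the same run, their means differ by a factor in $\cG$.

Assign a position to each member of the team as follows. For each run, choose a cell of the highest level contained in it, and place $\beta$ agents at one position of that cell. Place one further agent at the first position of each of the runs $2,\ldots,s$. Place any remaining agents arbitrarily. Let $J_i(t)$ be the cell of level $t$ containing the position of agent $i$, and let $\gamma_i=1/\mu(J_i(0))\in\cG$. We choose the graphs, independently of $z$, so that
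\begin{equation}\label{eq:cells}
x_i(t)=\gamma_i\,\mu(J_i(t))\,z,\qquad 0\le t\le k .
\end{equation}

This holds at $t=0$. Suppose that it holds at some $t<k$. The cell $J_i(t+1)$ consists of $J_i(t)$ and $\beta-1$ other cells $J$ of level $t$. If $J$ lies in a run, then the level-$t$ cells of the $\beta$ agents placed for that run also lie in the run. Each of these agents holds $\mu(J)z$ times a known gain, and at least $\beta-1$ of them differ from $i$. If $J$ lies in no run, then it contains the first position of one of the runs $2,\ldots,s$. The further agent placed there is not $i$, and it holds $\mu(J)z$ times a known gain.

Agent $i$ can thus select $\beta-1$ distinct other neighbors, one for each $J$, with gains which turn their states into $\gamma_i\mu(J)z$. The update \eqref{eq:model} gives \eqref{eq:cells} at time $t+1$. At time $k$, all states are zero. \epf

As an example, let $m=15$, $d=2$, and $n=5$, and use $2^3=3+5$. With $\xi=\zeta^5$ and $\eta=\zeta^3$, the list is $1,\xi,\xi^2,1,\eta,\eta^2,\eta^3,\eta^4$. Place agents $1,2$ at position $0$, agent $3$ at position $3$, and agents $4,5$ at position $4$. Starting from agreement, and omitting the factors $2^{-t}\gamma_iz$, the states are
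\[
\begin{array}{c|ccc}
t&\text{agents }1,2&\text{agent }3&\text{agents }4,5\\ \hline
1&1+\xi&\xi^2+1&\eta+\eta^2\\
2&1&1&-1\\
3&0&0&0
\end{array}
\]
After two steps the agents hold opposite values, up to gains, although $-1$ is not a gain.

We can now prove the results of Section III.

\pf{ of Theorem~\ref{thm:zero}} (Sufficiency) If $m$ has a prime factor $p\le d$, apply Proposition~\ref{prop:fast} with $\beta=p$ and $k=s=1$. In every other unobstructed case, $m$ is odd and not a prime power. Apply Proposition~\ref{prop:two} to the pairs of agents $(1,2),(1,3),\ldots,(1,n)$ in turn.

(Necessity) Let $(m,d)$ be obstructed, and let $x(0)$ be a clustering vector. Then $x(0)\equiv\one\pmod\lambda$. By Lemma~\ref{lem:obs}, $(d!)^tx_i(t)$ is a nonzero element of $\cO$. In particular, no sequence is extinguishing. Moreover, the product of the $\varphi(m)$ Galois conjugates of $x_i(t)$ has modulus at least $(d!)^{-\varphi(m)t}$. Each conjugate is a convex combination of roots of unity, and so has modulus at most $1$. The stated bound follows. \epf

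\pf{ of Theorem~\ref{thm:attain}} Necessity in the obstructed case is Lemma~\ref{lem:obs}. For sufficiency in either case, scale $A$ so that its entries lie in $\cO$ and $A\one\equiv\one\pmod\delta$. The kernels of $A$ and $A^\top$ have dimension at least two. By (F3), Proposition~\ref{prop:attain} applies. \epf

\pf{ of Corollary~\ref{cor}} (a) If $\Phi x=0$, take $c^\top$ to be a row of the multiple of $\Phi$ given by Lemma~\ref{lem:obs}. Conversely, given $c$, an integer multiple of the rank-one matrix $\one c^\top$ is stochastic modulo $\lambda$. This matrix is attainable and sends $x$ to zero.

(b) In the unobstructed case, Theorem~\ref{thm:attain} applies directly. Let $m$ be a power of a prime $p>d$. A multiple $a\,bb^*$ has entries in $\cO$ exactly when $a\in\cO$, and then its row sums are congruent to $an$. The congruence $an\equiv1\pmod\lambda$ is solvable exactly when $p$ does not divide $n$. \epf

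\pf{ of Theorem~\ref{thm:class}} Here $R=\cO[1/(2m)]$. Sufficiency follows from (F3) and Proposition~\ref{prop:attain}.

For necessity, consider a gain matrix $G$. Since $d=2$, the strongly connected components of its graph are, apart from self-arcs, single vertices and cycles. So $\det G$ is a power of $1/2$ times a product of factors $1\pm g$ with $g\in\cG$. Each nonzero factor of this form divides $2m$ in $\cO$. Hence a nonsingular $G$ is invertible over $R$.

Suppose that $G$ is singular. The equations $Gx=0$ have the form $x_i=0$ or $x_i=-gx_j$. Take a solution with one entry equal to $1$, and replace by zero all entries outside $\pm\cG$. The result is still a solution, and it is unimodular. By considering its earliest singular factor, we see that every singular transition matrix has a unimodular vector in its kernel.

If $R$ has a nonprincipal ideal, choose two generators $a,a'$ for it. The line spanned by $(a,a',0,\ldots,0)^\top$ contains no unimodular vector. A matrix whose kernel is this line is therefore not attainable.

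For $m=2$, the ring $R=\mathbb Z[1/2]$ is a principal ideal domain. For $m=58$, the field $K$ is the $29$th cyclotomic field, whose class number is $8$ \cite{washington}. Since $2$ is a primitive root modulo $29$, the only prime ideals dividing $2m$ are the principal ideals generated by $2$ and by $1-\zeta^2$. So $R$ also has class number $8$. \epf

\pf{ of Theorem~\ref{thm:time}} (Upper bounds) These follow from Proposition~\ref{prop:fast}. For (a), take $\beta=p$ and $k=s=1$, so that $2N=2p\le d^2$.

For (b), take $k=\lceil\log_\beta(pq)\rceil$. Since $\beta^k\ge pq$, it is a nonnegative integer combination of $p$ and $q$. Thus $s\le2$, $N\le2\beta+1\le n$, and $2N\le4d+2\le d^4$. For the last inequality in (b), note that $d\le2\beta+2\le\beta^3$ and $\log_dq>1$. Hence $k+4\le6\log_dq+5\le11\log_dq$.

For (c), take $\beta=2$ and $k=\kappa$, so that $s\le r$ and $N\le3r-1$.

(Lower bounds) Apply an extinguishing sequence of length $T$ to $x(0)=\one$. In case (b), expanding \eqref{eq:model} gives
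\[
0=x_1(T)=\sum_\nu c_\nu g_\nu .
\]
There are at most $d^T$ terms, each $g_\nu$ is a gain, and the $c_\nu$ are positive rationals with sum $1$ and denominators prime to $p$. We use a Galois argument of a kind familiar from the study of relations between roots of unity \cite{mann}. Write $m=p^am'$ with $p\nmid m'$, and write each $g_\nu$ as a $p^a$th root of unity $u_\nu$ times an $m'$th root of unity. Collecting terms gives
\[
\sum_{j=1}^s\alpha_jh_j=0,\qquad \sum_{j=1}^s\alpha_j=\sum_\nu c_\nu u_\nu ,
\]
where $s\le d^T$, the $h_j$ are distinct $m'$th roots of unity, and $\alpha_j\in\mathbb Q(\zeta^{m'})$.

Suppose that $d^T<q$. Then each $l\in\{1,\ldots,s\}$ is prime to $m'$, so an automorphism of $K$ fixes $\zeta^{m'}$ and sends every $h_j$ to $h_j^l$. Thus $\sum_j\alpha_jh_j^l=0$ for $l=1,\ldots,s$. This Vandermonde system forces all $\alpha_j$ to vanish. But $\sum_\nu c_\nu u_\nu$ reduces to $1$ modulo the prime $1-\zeta^{m'}$ of $\mathbb Z[\zeta^{m'}]$, a contradiction. Hence $d^T\ge q$.

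In case (c), write the update of an agent with no other neighbor as $(x_i+x_i)/2$. Then $2^Tx_1(T)$ is a vanishing sum of exactly $2^T$ gains. The theorem of Lam and Leung \cite{lam} states that the number of terms in a vanishing sum of $m$th roots of unity is a nonnegative integer combination of the prime factors of $m$. Hence $T\ge\kappa$. \epf

\pf{ of Theorem~\ref{thm:gossip}} (Sufficiency) If $m$ is even, then $M(-1,-1)M(1,1)$ sends the states of a pair of agents to zero, and the pairs can be treated in turn.

Let $m$ be odd and not a prime power, and let $n\ge4$. Choose four agents and let them gossip in two disjoint pairs. Two of them now hold a value $u$ and the other two hold a value $v$, each up to a known gain. Pair each holder of $u$ with a holder of $v$. Given $g,h\in\cG$, the gains of these two gossips can be chosen so that one pair obtains $(u+gv)/2$ and the other obtains $(hu+v)/2$, again up to known gains. The four agents can therefore apply any product of matrices $M(g,h)$ to $(u,v)$. By Proposition~\ref{prop:two}, they can reach zero from all initial states. Repeat this for sets of four agents which cover the network.

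(Necessity) Powers of odd primes are excluded by Theorem~\ref{thm:zero} with $d=2$. It remains to exclude odd $m$ with $n\le3$. The gain matrix of a gossip graph is the orthogonal projection onto the hyperplane with normal $e_i-\bar g_{ij}e_j$. For $n\le3$, any two pairs of agents intersect. The inner product of two such normals therefore has modulus $1$ or $|1+g|$ with $g\in\cG$, and is nonzero because $m$ is odd. So each projection is injective on the range of every other one. Every nonempty product then has rank $n-1\ge1$. \epf

\section{Conclusion}

The exact finite-time behavior of the generalized discrete-time Altafini model has been shown to depend on the prime factorization of the order $m$ of its gain group. With freely chosen graphs and at most $d$ neighbors per agent, all states can be extinguished unless $m$ is a power of a prime larger than $d$. The congruence behind this exception is the only constraint on transition matrices of rank at most $n-2$ over the cyclotomic field, up to a scalar. The least extinction time has been found within an absolute constant factor for $n\ge5$.

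Several problems remain open. When all prime factors of $m$ exceed $d$, the order of $\tau$ has not been determined for $n\le4$. Theorem~\ref{thm:attain} gives no bound on the length of the sequence or on the size of the scalar. It would also be of interest to find the extinction criterion when every neighbor graph must be a subgraph of a prescribed directed graph.

\end{document}
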